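# A polynomial-time sequential bounding approach for appointment scheduling with independent job durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns certified appointment times for a fixed sequence of $n$ jobs with independent durations of finite mean. Waiting, idling and tardiness costs are linear and satisfy the usual convexity condition. We sharpen the aggregation bounds of Denton and Gupta (2003) in this setting. Dividing the range of each duration into $O(\varepsilon^{-1/2}\log^{5/2}(n/\varepsilon\tau))$ intervals makes the Jensen bound accurate to a relative error $\varepsilon$, plus $\tau$ times the scale of the instance, for all schedules within that scale. When the optimal cost is positive, and tardiness or all idling is penalized, we obtain a deterministic algorithm that returns a schedule with lower and upper bounds whose ratio is at most $1+\varepsilon$. Up to logarithmic factors in $n$, $1/\varepsilon$ and a scale ratio, it uses $n\varepsilon^{-1/2}$ evaluations of the distributions and $n^{5/2}/\varepsilon+n^4$ operations. For finite rational distributions this gives a fully polynomial-time approximation scheme. We show that the number of evaluations is optimal for deterministic certification, up to the logarithmic factors, and that methods which list the cells of a partition can need exponentially many cells.

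## 1. Introduction

Clinics and operating rooms must announce start times before they know how long each job will take. Short allowances make customers wait, while long ones leave the server idle and delay the end of the session. The Appointment Scheduling Problem (ASP) asks for the allowances that minimize the expected cost of these effects. Its objective is an $n$-dimensional integral, so it is hard even to verify that a proposed schedule is good.

Denton and Gupta (2003) addressed this difficulty by sequential bounding. They partition the support of the durations into cells and replace each cell by its conditional mean. This gives a Jensen lower bound. Their main results, Propositions 2 and 3 of that article, adapt the aggregation bounds of Birge (1985) to limit the resulting error for any distribution. The error bound is computed cell by cell, and no rate of convergence is given. Later methods adapt the cells to the dual solutions (Song and Luedtke, 2015; Ramirez-Pico and Moreno, 2022; Forcier and Leclère, 2022), but they also work with an explicit list of cells.

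Two other approaches have complexity guarantees. Begen and Queyranne (2011) use discrete convexity to solve the ASP exactly for independent integer durations. Their running time is polynomial in $n$ and in the *value* of the largest duration. The recent formulation of Khalilpourazari and Hashemi Doulabi (2026), for a richer model, likewise grows with the number of time slots. Begen, Levi and Queyranne (2012) obtain a $(1+\varepsilon)$-optimal schedule from samples and allow dependent durations. Their guarantee holds with high probability, and their sample size is proportional to $\varepsilon^{-2}$ and polynomial in $n$ and a cost ratio.

A further line of work gives deterministic Fully Polynomial-Time Approximation Schemes (FPTAS) by compressing a one-dimensional function after every stage. It covers dynamic programs with a scalar state (Halman *et al.*, 2014; Halman and Nannicini, 2019), sums of independent variables (Li and Shi, 2014) and knapsack counting (Jin *et al.*, 2026). Such dynamic programs optimize decisions that observe the state, whereas all appointments are fixed in advance. Their usual analysis also divides the permitted error among the $n$ stages. We borrow the idea of stagewise compression. We also use cutting planes with approximate subgradients, as Shmoys and Swamy (2006) do for sampled stochastic programs.

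This article treats independent durations and convex linear costs. It has three main results.

- **An a priori aggregation bound (Proposition 2).** The relative error of the Jensen bound is of second order in the number of intervals per job, up to logarithms and an additive term that is exponentially small in the depth of refinement. The rate $\varepsilon^{-1/2}$ is familiar for one convex function of one variable (Rote, 1992). The new point is that the errors of $n$ jobs accumulate only logarithmically.
- **A polynomial algorithm (Proposition 4).** If the optimal cost is positive, and tardiness or all idling is penalized, a $(1+\varepsilon)$-optimal schedule and a certificate can be computed deterministically. Durations and cost ratios affect the effort only through a logarithm. We know of no earlier deterministic FPTAS for this problem.
- **Lower bounds (Proposition 5).** Deterministic certification needs $\Omega(n\varepsilon^{-1/2})$ evaluations of the distributions. An explicit partition can need $e^{\Omega(n)}$ cells to reach half of the optimal cost.

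The bounds of Denton and Gupta remain valid for dependent durations, and ours are not claimed there. All of their numerical examples have independent durations.

Section 2 formulates the model. Section 3 presents the algorithm and its bounds, Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Formulation and preliminary analysis

There are $n\ge2$ jobs, served in a fixed order. We use the following notation:

- $Z_i,\ \mu_i$ = duration of job $i$ and its mean;
- $d\ge 0$ = session length;
- $\mathbf x=(x_1,\dots,x_{n-1})\ge0$ = job allowances, with the convention $x_n=d-\sum_{i<n}x_i$;
- $W_i,\ S_i$ = waiting time of job $i$ and idle time before it;
- $c_i^w,\ c_i^s,\ c_\ell$ = nonnegative unit costs of waiting, idling and tardiness.

Starting from $W_1=0$,
$$W_{i+1}=(W_i+Z_i-x_i)^+,\qquad S_{i+1}=(x_i-W_i-Z_i)^+,\qquad i=1,\dots,n. \tag{1}$$
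Thus $W_{n+1}$ is the tardiness. Put $c^w_{n+1}=c_\ell$ and $c^s_{n+1}=c^s_{n+2}=0$, and define
$$Q(\mathbf x,\mathbf Z)=\sum_{i=2}^{n+1}(c_i^wW_i+c_i^sS_i),\qquad \mathcal Q(\mathbf x)=E[Q(\mathbf x,\mathbf Z)],\qquad \mathcal Q^*=\inf_{\mathbf x\ge0}\mathcal Q(\mathbf x).$$
Let $C=\sum_{i=2}^{n+1}(c_i^w+c_i^s)$. We make the following assumptions, the third only for the algorithm.

- **(A1)** The $Z_i$ are independent and $E|Z_i|<\infty$.
- **(A2)** $\gamma_i:=c_i^w+c_i^s-c_{i+1}^s\ge0$ for $i=2,\dots,n+1$.
- **(A3)** $c_0:=\max\{c_\ell,\min_{2\le i\le n}c_i^s\}>0$ and $\mathcal Q^*>0$.

Condition (A2) is standard (see Begen and Queyranne, 2011; Ge *et al.*, 2014). It holds, for example, when idle costs are equal. Under (A1), $\mathcal Q^*\ge\min\{c^w_{i+1},c^s_{i+1}\}\min_tE|Z_i-t|$ for each $i<n$. So (A3) holds if waiting and idle costs are positive and one of the first $n-1$ durations is not constant.

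We access the distributions through *queries*. A query $(i,t)$, with $t\le\infty$, returns $P(Z_i\le t)$ and $E[Z_i;Z_i\le t]$. This is the information needed to compute Jensen bounds.

### 2.1. Structure of the recourse function

Since $S_{i+1}=W_{i+1}-W_i-Z_i+x_i$, we have
$$Q(\mathbf x,\mathbf Z)=\sum_{i=2}^{n+1}\gamma_iW_i+\sum_{i=1}^nc^s_{i+1}(x_i-Z_i),\qquad \sum_i\gamma_i\le C. \tag{2}$$
Define the *reflected sum*
$$V(y_1,\dots,y_r)=\max_{1\le j\le r+1}\sum_{i=j}^ry_i .$$
It is the last term of the recursion $V_0=0$, $V_i=(V_{i-1}+y_i)^+$. We have $W_i=V(Z_1-x_1,\dots,Z_{i-1}-x_{i-1})$, so under (A2) the function $Q$ is jointly convex.

Under (A2), $Q$ is also the second-stage value of the stochastic linear program of Denton and Gupta. For that program, (A2) is no restriction. Its dual constraints are $\pi_i\ge-c^s_{i+1}$, $\pi_{i-1}-\pi_i\le c_i^w$ and $\pi_n\le c_\ell$. They describe the same set after $c^s_{i+1}$ is replaced by $\min\{c^s_{i+1},c^s_i+c^w_i\}$ for $i=2,\dots,n-1$ in turn, and this replacement enforces (A2).

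The last sum in (2) can be negative, which obstructs relative error estimates. The next representation avoids it. For $2\le a\le b\le n$ put $B_{ab}=V(x_{b-1}-Z_{b-1},\dots,x_{a-1}-Z_{a-1})$.

**Proposition 1.** *Under (A2), $Q$ is a linear combination of the variables $W_i$ and $\max\{W_{a-1},B_{ab}\}$. The weights are nonnegative, depend only on the costs, and have sum at most $C$.*

**Proof.** Induction on $b$ in (1) gives
$$W_{a-1}+S_a+\dots+S_b=\max\{W_{a-1},B_{ab}\}.$$
Write $c_i^s=\int_0^\infty 1\{c_i^s>y\}\,dy$, and for each level $y$ divide $\{i:c^s_i>y\}$ into maximal runs $a,\dots,b$. For $a>2$, the levels at which a run begins at $a$ have measure $(c_a^s-c^s_{a-1})^+\le c^w_{a-1}$. Hence each run can be given its own copy of $W_{a-1}$ out of the waiting cost. For $a=2$ nothing is needed, because $W_1=0$. The runs have total weight at most $\sum c_i^s$, and the remaining waiting terms have total weight at most $\sum c_i^w$. ■

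## 3. Solution method and aggregation bounds

### 3.1. Sequential bounding algorithm

The algorithm has three components.

**Refinement rule.** The parameters are a scale $R>0$ and positive integers $N,J$. Put $H=2^JR$ and $h=2^{-J}R$. Given an integrable variable $Z$, start from the intervals $(-\infty,-H]$, $(-H,0]$, $(0,H]$ and $(H,\infty)$. Bisect any bounded interval $I=(a,b]$ for which $|I|>h$ and
$$P(Z\in I)>\max\Big\{4^{-J},\ \tfrac1N\,P(Z\le a-N|I|)\,P(Z>b+N|I|)\Big\}. \tag{3}$$
Repeat until no such interval remains. The *aggregate* $\hat Z$ is the conditional mean of $Z$ given its interval.

Applied to every job, the rule defines a rectangular partition with Jensen bound $\hat{\mathcal Q}(\mathbf x)=E[Q(\mathbf x,\hat{\mathbf Z})]$. We never list its cells.

**Cuts.** For a trial schedule $\mathbf x$, set $\hat W_1=0$ and, for $i=1,\dots,n$,
$$X_i=\hat W_i+\hat Z_i-x_i,\qquad \hat W_{i+1}=\hat X_i^+,\qquad \chi_i=1\{\hat X_i>0\}.$$
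Here $\hat X_i$ is the aggregate of $X_i$ with parameters $(R,M,J)$, where $M$ is another positive integer. For any schedule $\mathbf y$, let $A_1(\mathbf y)=0$ and $A_{i+1}(\mathbf y)=\chi_i\,(A_i(\mathbf y)+Z_i-y_i)$. The cut is the affine function
$$\varphi_{\mathbf x}(\mathbf y)=\sum_{i=2}^{n+1}\gamma_iE[A_i(\mathbf y)]+\sum_{i=1}^nc^s_{i+1}(y_i-\mu_i). \tag{4}$$

**Trial schedules.** We use the following result of Vaidya (1996). Suppose a convex set $\mathcal K\subseteq[0,\bar x]^k$ contains a ball of radius $\rho$ and is given by a separation oracle. Then a deterministic method finds a point of $\mathcal K$ within $O(k\log(k\bar x/\rho))$ oracle calls and $O(k^4\log(k\bar x/\rho))$ further arithmetic operations.

Set
$$R_0=d+\sum_iE|Z_i|,\qquad \bar x=(1+C/c_0)R_0,\qquad \mathcal B=[0,\bar x]^{n-1},\qquad R=2n\bar x .$$

**Sequential bounding with aggregated waiting times**, for $0<\varepsilon\le1$:

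*Step 1.* Put $M=\lceil\sqrt{2n/\varepsilon}\,\rceil$ and $N(J)=\lceil\sqrt{384J/\varepsilon}\,\rceil$. Let $J$ be the least positive integer with $2^J\ge nN(J)$.

*Step 2.* Aggregate every duration with parameters $(R,N(J),J)$.

*Step 3.* Run Vaidya's method on $\mathcal B$ with $\rho=h/4$ for its full number of calls, rejecting every trial point. A point outside $\mathcal B$ is rejected by a violated bound. A point $\mathbf x\in\mathcal B$ is rejected by the half-space $\{\mathbf y:\varphi_{\mathbf x}(\mathbf y)<\varphi_{\mathbf x}(\mathbf x)\}$; if this set is empty, end the step. Let $\varphi^*$ be the least value $\varphi_{\mathbf x}(\mathbf x)$ found, attained at $\hat{\mathbf x}$.

*Step 4.* Put $\mathrm{LB}=\varphi^*-nCh$ and $\mathrm{UB}=(\varphi^*+5nCh)/(1-\varepsilon/4)$. If $\mathrm{UB}\le(1+\varepsilon)\mathrm{LB}$, stop. Otherwise double $J$ and return to Step 2.

### 3.2. Aggregation bounds

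The following bound is our main result.

**Proposition 2.** *Assume (A1) and (A2), and let $2^J\ge nN$. The refinement rule gives each job at most $50NJ^2$ intervals. For every schedule and session length satisfying*
$$\sum_{i=1}^n\big(E|Z_i|+|x_i|\big)\le R, \tag{5}$$
*we have*
$$\hat{\mathcal Q}(\mathbf x)\ \le\ \mathcal Q(\mathbf x)\ \le\ \hat{\mathcal Q}(\mathbf x)+\frac{48J}{N^2}\,\mathcal Q(\mathbf x)+3nCR\,2^{-J}. \tag{6}$$

**Proof.** See Appendix B. ■

For $\varepsilon,\tau\in(0,1]$, take $N=\lceil\sqrt{48J/\varepsilon}\,\rceil$ and a suitable $J=O(\log(n/\varepsilon\tau))$. Then the error in (6) is at most $\varepsilon\mathcal Q(\mathbf x)+\tau CR$, with $O(\varepsilon^{-1/2}\log^{5/2}(n/\varepsilon\tau))$ intervals per job. One partition serves all schedules, session lengths and costs covered by the proposition. No density, variance or bounded support is required.

Like Denton and Gupta, we express the error through dual multipliers. They bound the multipliers on each cell. We instead bound the total effect of the multipliers' jumps by a logarithmic multiple of the cost (Lemma B1).

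The next result makes the bound computable.

**Proposition 3.** *Under the hypotheses of Proposition 2, including (5), $\varphi_{\mathbf x}(\mathbf y)\le\mathcal Q(\mathbf y)$ for every $\mathbf y$. Moreover, $\varphi_{\mathbf x}(\mathbf x)\ge0$ and*
$$\mathcal Q(\mathbf x)-\varphi_{\mathbf x}(\mathbf x)\le\Big(\frac{48J}{N^2}+\frac n{4M^2}\Big)\mathcal Q(\mathbf x)+5nCh. \tag{7}$$
*The slopes of $\varphi_{\mathbf x}$ are at most $2C$ in absolute value. Given the laws of the $\hat Z_i$, the cut can be computed in $O(nNMJ^4\log(2NMJ))$ operations, with no further queries.*

**Proof.** See Appendix B. ■

### 3.3. Accuracy and running time

**Proposition 4.** *Assume (A1)–(A3), and put $\Lambda=C^2R_0/(c_0\mathcal Q^*)$ and $\mathcal L=\log(n\Lambda/\varepsilon)$. The algorithm, which does not need to know $\Lambda$, stops with*
$$\mathrm{LB}\le\mathcal Q^*\le\mathcal Q(\hat{\mathbf x})\le\mathrm{UB}\le(1+\varepsilon)\mathrm{LB}.$$
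*It uses $O(n\varepsilon^{-1/2}\mathcal L^{5/2})$ queries and $O(n^{5/2}\varepsilon^{-1}\mathcal L^{13/2}+n^4\mathcal L)$ operations on real numbers.*

*If, in addition, the distributions are finite and listed explicitly and all data are rational, the same guarantee can be obtained in bit time polynomial in the input length and $1/\varepsilon$.*

**Proof.** See Appendix B. ■

## 4. Insights and examples

One family of examples shows that the query count cannot be reduced substantially, and also that cells must not be listed.

Let $n=3k$, $d=6k$ and $c_\ell=1$. The jobs form $k$ blocks of three. Block $b$ has durations $\xi_b$, $U_b$ and $0$, where $\xi_b\in[0,1]$ and $U_b$ is uniform on $[0,2]$. All durations are independent. The pairs $(c^w_i,c^s_i)$ within each block are $(1,0)$, $(0,1)$ and $(1,1)$. We show in Appendix B that
$$\mathcal Q^*=\tfrac12\sum_{b=1}^k(1+\operatorname{Var}\xi_b). \tag{8}$$
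Thus (A1)–(A3) hold and $\Lambda=O(n^2)$.

**Proposition 5.** *Consider the instance in which every $\xi_b$ is uniform on $[0,1]$.*

*(a) Suppose a deterministic algorithm returns $\mathrm{LB}\le\mathcal Q^*\le\mathrm{UB}\le(1+\varepsilon)\mathrm{LB}$ for every member of the family. On this instance it makes at least $\frac n6\big((26\varepsilon)^{-1/2}-1\big)$ queries.*

*(b) Suppose a partition of the support into $\nu$ measurable cells, of any shape, has an optimal Jensen bound of at least $\mathcal Q^*/2$. Then $\nu\ge e^{n/105}$.*

**Proof.** See Appendix B. ■

Part (a) matches Proposition 4 in both $n$ and $\varepsilon$, up to logarithms. Part (b) applies to the algorithm of Denton and Gupta under every refinement rule, and to the adaptive partition methods of Section 1.

Time polynomial in $\log(1/\varepsilon)$ is also unlikely, for a familiar reason (compare Dyer and Stougie, 2006). Let $c_\ell=1$ be the only cost, and let $Z_i$ equal $0$ or a positive integer $w_i$ with equal probability. Then $\mathcal Q^*=E(\sum Z_i-d)^+$, which is a multiple of $2^{-n}$ for integer $d$. Its values at $d$ and $d+1$ differ by $P(\sum Z_i>d)$. Computing this probability is the #P-hard problem of counting knapsack solutions.

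## 5. Summary and conclusions

For independent durations and costs satisfying (A2), we have replaced a cell-by-cell error bound with an explicit rate. The main conclusions are as follows.

- The resolution needed for each duration grows like $\varepsilon^{-1/2}$, up to logarithms, and only polylogarithmically with the number of jobs.
- Under (A3), sequential bounding becomes a deterministic polynomial method when waiting times are aggregated as well as durations.
- Its number of queries is optimal for deterministic certification, up to logarithms.

Our constants are not tuned, and we report no computational experiments. We do not claim that the operation count is optimal. Dependent durations remain outside our results.

## Appendices

### Appendix A: The partition refinement technique

**Lemma A1.** *The rule produces at most $50NJ^2$ intervals and uses $O(NJ^2)$ queries.*

**Proof.** Intervals of only $2J$ different lengths can be bisected. Fix such a length $l$. Put $I_j=(jl,(j+1)l]$ and $P_j=P(Z>jl)$, and let $I_{j_0}$ contain a median of $Z$.

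Suppose $j\ge j_0+N+1$ and $I_j$ is bisected. The lower tail probability in (3) is then at least $1/2$. Hence
$$4^{-J}<P_j\le\tfrac12,\qquad P_j-P_{j+1}>P_{j+N+1}/(2N).$$
Consequently, either $P_{j+N+1}\le P_j/2$ or $P_{j+1}<(1-\frac1{4N})P_j$. The first alternative occurs at most $2J$ times in each residue class modulo $N+1$. The second occurs at most $1+4N(2J-1)\ln2\le6NJ$ times. There are therefore at most $10NJ$ such indices.

The indices $j\le j_0-N-1$ are counted symmetrically, and $2N+1$ indices remain. So there are at most $23NJ$ bisections for each length, and at most $46NJ^2+4$ intervals in all. Each test, and each conditional mean, takes a constant number of queries. ■

**Lemma A2.** *Let $Z'$ be an independent copy of $Z$, and put*
$$\kappa(t)=E\min\{(Z-t)^+,(t-Z')^+,NH\}.$$
*For every real $t$, each of the quantities*
$$E[(Z-\hat Z)1\{Z>t\}],\qquad E[(\hat Z-Z)1\{Z<t\}],\qquad E(Z-t)^+-E(\hat Z-t)^+$$
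*is at most*
$$\frac{\kappa(t)}{4N^2}+\frac h4+\frac{|t|\,E|Z|}{H}.$$

**Proof.** The third quantity is at most the first, because $(\hat Z-t)^+\ge(\hat Z-t)1\{Z>t\}$. Only the interval $I$ containing $t$ contributes to the first two. Both are therefore at most $\frac12E[|Z-\hat Z|;Z\in I]$.

If $I$ is unbounded, this is at most $E|Z|$, and $|t|\ge H$.

If $I=(a,b]$, it is at most $P(Z\in I)|I|/4$. This is at most $h/4$ when $|I|\le h$ or $P(Z\in I)\le4^{-J}$. In the remaining case, the failure of (3) gives
$$\kappa(t)\ge N|I|\,P(Z>b+N|I|)\,P(Z'\le a-N|I|)\ge N^2|I|\,P(Z\in I).\quad■$$

### Appendix B: Proofs

We use the following identity, valid for $a<b$:
$$\min\{(b-t)^+,(t-a)^+\}=(a-t)^++(b-t)^+-2\big(\tfrac{a+b}2-t\big)^+. \tag{B1}$$

Let $Y_1,\dots,Y_r$ be independent and integrable, and let $Y_1',\dots,Y_r'$ be independent copies. Define
$$V_0=0,\quad V_i=(V_{i-1}+Y_i)^+,\qquad T_r=0,\quad T_{i-1}=(T_i-Y_i)^+.$$
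Thus $T_i=\max_{i\le j\le r}\big(-\sum_{l=i+1}^jY_l\big)$. The variables $V_{i-1},Y_i,Y_i',T_i$ are independent.

The next lemma is the key estimate. Its proof follows a concave function along the recursion, in the manner of Burkholder (1984).

**Lemma B1.** *Let $F=E[V_r]>0$ and $K>0$, and put*
$$D_i=\min\{(V_{i-1}+Y_i-T_i)^+,\ (T_i-V_{i-1}-Y_i')^+,\ K\}.$$
*If $\lambda\ge\max\{3,\ln(r^5K^3/F^3)\}$, then $\sum_{i=1}^rE[D_i]\le12\lambda F$.*

**Proof.** Put $\theta=1/\lambda\le1/3$ and $\Psi(u,v)=u^{1-2\theta}v^\theta$. This function is concave on the nonnegative quadrant.

*Step 1: a telescoping sum.* Define
$$u_i(w)=E(w-T_i)^+,\qquad v_i(w)=P(T_i<w),\qquad f_i=E(Y_i-T_i)^+ .$$
Both functions vanish for $w\le0$. For $w\ge0$ we have $(w-z)^+=(w-z^+)^++(-z)^+$. Taking $z=T_i-Y_i$ gives
$$E[u_i(w+Y_i)]=u_{i-1}(w)+f_i\quad(w\ge0),\qquad E[v_i(w+Y_i)]=v_{i-1}(w)\quad(w>0).$$
In particular, $E[u_i(V_i)]=f_1+\dots+f_i$, and $\sum_{i=1}^r f_i=F$. For every $w\ge0$ it also follows that
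$$\Psi\big(E[u_i(w+Y_i)],E[v_i(w+Y_i)]\big)\le\Psi(u_{i-1}(w),v_{i-1}(w))+f_i^{1-2\theta}. \tag{B2}$$
For $w>0$, use subadditivity of $u\mapsto u^{1-2\theta}$ and $v_{i-1}\le1$. For $w=0$, use $u_{i-1}(0)=0$ and $v_i\le1$.

Let $a_i=V_{i-1}+Y_i'$ and $b_i=V_{i-1}+Y_i$. Let $\bar u_i$ and $\bar v_i$ be the averages of $u_i$ and $v_i$ over these two points, and put
$$\Gamma_i=\Psi(\bar u_i,\bar v_i)-\tfrac12\Psi(u_i(a_i),v_i(a_i))-\tfrac12\Psi(u_i(b_i),v_i(b_i))\ \ge0.$$
Write $\Phi_i=E\Psi(u_i(V_i),v_i(V_i))$, so that $\Phi_0=0$ and $\Phi_r\ge0$. Jensen's inequality conditional on $V_{i-1}$, followed by (B2), gives $E[\Gamma_i]\le\Phi_{i-1}-\Phi_i+f_i^{1-2\theta}$. Therefore
$$\sum_iE[\Gamma_i]\le\sum_if_i^{1-2\theta}\le r^{2\theta}F^{1-2\theta}. \tag{B3}$$

*Step 2: a two-point inequality.* Condition on $a_i,b_i$ and drop the index. The conditional mean of $D$ is zero unless $a<b$ and $u(b)>0$, so assume both. Write
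$$u(b)=\bar u(1+\alpha),\quad u(a)=\bar u(1-\alpha),\quad v(b)=\bar v(1+\beta),\quad v(a)=\bar v(1-\beta),$$
with $\alpha,\beta\in[0,1]$. The convex function $u$ has left derivative $v$. Its chord slopes $s_1\le s_2$ on the two halves of $[a,b]$ therefore lie in $[v(a),v(b)]$. By (B1),
$$E[D\mid a,b]\le u(a)+u(b)-2u\big(\tfrac{a+b}2\big)=(u(b)-u(a))\frac{s_2-s_1}{s_2+s_1}\le2\bar u\alpha\beta .$$

The weighted arithmetic–geometric mean inequality gives, for either choice of sign,
$$(1\pm\alpha)^{1-2\theta}(1\pm\beta)^\theta\le(1-2\theta)(1\pm\alpha)+2\theta\sqrt{1\pm\beta},$$
$$(1\pm\alpha)^{1-2\theta}(1\pm\beta)^\theta\le(1-3\theta)(1\pm\alpha)+2\theta\sqrt{1\pm\alpha}+\theta(1\pm\beta).$$
Average each inequality over the two signs and use $\sqrt{1+z}+\sqrt{1-z}\le2-z^2/4$. We obtain
$$\Gamma\ge\tfrac\theta4\max\{\alpha^2,\beta^2\}\,\Psi(\bar u,\bar v)\ge\tfrac\theta4\alpha\beta\,\Psi(\bar u,\bar v).$$
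Hence
$$E[D\mid a,b]\le8\lambda\,\bar u^{2\theta}\bar v^{-\theta}\,\Gamma\,1\{a<b\}. \tag{B4}$$

*Step 3: summation.* We distinguish three events.

- The event $\bar u_i>rK$ has probability at most $F/(rK)$, because $E[\bar u_i]\le F$. It contributes at most $F/r$ to $E[D_i]$.
- On the event $\bar v_i<F/(rK)$, we have $E[D_i\mid a_i,b_i]\le Kv_i(b_i)\le2F/r$.
- Outside these events, $\bar u_i^{2\theta}\bar v_i^{-\theta}\le(rK)^{3\theta}F^{-\theta}$, and we apply (B4).

By symmetry, $E[\Gamma_i1\{a_i<b_i\}]=\frac12E[\Gamma_i]$. Together with (B3), this gives
$$\sum_iE[D_i]\le3F+4\lambda F\,(r^5K^3/F^3)^\theta\le(3+4e\lambda)F\le12\lambda F.\quad■$$

**Lemma B2.** *Assume (A1), (5) and $2^J\ge nN$. Let $V=V(Y_1,\dots,Y_r)$ with $r\le n$. Suppose the increments have the form $\pm(Z_j-x_j)$ for distinct jobs $j$, except that the last may be an independent variable with $E|Y_r|\le R$. Let $\hat V$ result from replacing those $Z_j$ by $\hat Z_j$. Then*
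$$E[V]-E[\hat V]\le\frac{24J}{N^2}E[V]+\tfrac54nh .$$

**Proof.** The claim is immediate if $F=E[V]<h$, so assume $F\ge h$.

Put $\pi_i=1\{V_{i-1}+Y_i>T_i\}$. Then $\pi_i=1$ exactly when $V_i,\dots,V_r$ are all positive. So $\boldsymbol\pi$ is the indicator of a final segment of indices, and $V=\sum\pi_iY_i$. Since $\hat V$ is a maximum over final segments,
$$V-\hat V\le\sum_i\pi_i(Y_i-\hat Y_i).$$
An exceptional last increment contributes zero to this sum.

Suppose $Y_i=\pm(Z_j-x_j)$. Then $\pi_i$ is $1\{Z_j>t_i\}$ or $1\{Z_j<t_i\}$ respectively, where $t_i=x_j\pm(T_i-V_{i-1})$. This threshold is independent of $Z_j$. Also $|t_i|\le|x_j|+\sum_{l\ne i}|Y_l|$, so $E|t_i|\le2R$.

Apply Lemma A2 to $Z_j$, conditionally on $t_i$. For either sign, $E[\kappa(t_i)]=E[D_i]$ with $K=NH$. Summing over $i$,
$$E[V-\hat V]\le\frac1{4N^2}\sum_iE[D_i]+\frac{nh}4+\frac{2R^2}H .$$
We have $r^5K^3/F^3\le n^5N^32^{6J}\le2^{11J}$, so Lemma B1 applies with $\lambda=8J$. Finally, $2R^2/H=2h\le nh$. ■

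**Proof of Proposition 2.** The count of intervals is Lemma A1. The first inequality in (6) is Jensen's inequality. For the second, we bound the error of each term in Proposition 1.

Lemma B2 applies directly to each $W_i$.

Now let $A=W_{a-1}$ and $B=B_{ab}$. They depend on disjoint sets of jobs and have means at most $R$. Let $\hat A,\hat B$ be their versions with aggregated durations. Then
$$\max\{A,B\}-\max\{\hat A,\hat B\}=\big[(A-B)^+-(\hat A-B)^+\big]+\big[(B-\hat A)^+-(\hat B-\hat A)^+\big].$$
Both $(A-B)^+$ and $(B-\hat A)^+$ are reflected sums of the kind in Lemma B2, with last increments $-B$ and $-\hat A$. Each has mean at most $E\max\{A,B\}$. The expected error is therefore at most
$$\frac{48J}{N^2}E\max\{A,B\}+\tfrac52nh .$$
Summing with the weights of Proposition 1 proves (6). ■

**Proof of Proposition 3.** *Validity.* Since $\chi_i\in\{0,1\}$, induction shows that $A_i(\mathbf y)$ is at most the true waiting time under $\mathbf y$, for every realization. By (2), $\varphi_{\mathbf x}\le\mathcal Q$.

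*Value at $\mathbf x$.* We claim that $E[A_i(\mathbf x)\mid\hat W_i]=\hat W_i$. This holds for $i=1$. If it holds for $i$, independence gives
$$E[A_i(\mathbf x)+Z_i-x_i\mid\hat W_i,\hat Z_i]=X_i .$$
Conditioning further on $\hat X_i$ gives $E[A_{i+1}(\mathbf x)\mid\hat X_i]=\chi_i\hat X_i=\hat W_{i+1}$, which proves the claim.

Aggregation preserves means, so the algebra behind (2) now yields
$$\varphi_{\mathbf x}(\mathbf x)=\sum_{i=1}^nE[k_i(\hat X_i)]\ge0,\qquad\text{where } k_i(z)=c^w_{i+1}z^++c^s_{i+1}(-z)^+.$$

*Accuracy.* Define $g_n=k_n$ and
$$g_i(z)=k_i(z)+E[g_{i+1}(z^++\hat Z_{i+1}-x_{i+1})].$$
These functions are nonnegative. Put $q_0=\hat{\mathcal Q}(\mathbf x)=E[g_1(X_1)]$ and
$$q_i=\sum_{j<i}E[k_j(\hat X_j)]+E[g_i(\hat X_i)].$$
Then $q_n=\varphi_{\mathbf x}(\mathbf x)$ and $q_{i-1}-q_i=E[g_i(X_i)]-E[g_i(\hat X_i)]$.

In the recursion that defines $g_i(z)$, every waiting time equals a term independent of $z$ plus $(z-T)^+$. Here $T\ge0$ is a maximum of partial sums of the variables $x_j-\hat Z_j$, $j>i$, so $E[T]\le R$. By the algebra behind (2), $g_i(z)$ is therefore an affine function plus $\int(z-t)^+m(dt)$. The measure $m$ is nonnegative, has mass at most $C$, and satisfies $\int|t|\,m(dt)\le CR$. In particular $g_i$ is convex, so the $q_i$ are nonincreasing.

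Apply Lemma A2 to $X_i$ with parameter $M$, and integrate against $m$. Let $X_i'$ be an independent copy of $X_i$. By (B1) and $g_i\ge0$,
$$\int\kappa\,dm\le E\big[(g_i(X_i)+g_i(X_i'))1\{X_i'<X_i\}\big]\le E[g_i(X_i)]\le q_{i-1}\le\mathcal Q(\mathbf x).$$
Induction and (5) give $E|X_i|\le R$. Hence
$$q_{i-1}-q_i\le\frac{\mathcal Q(\mathbf x)}{4M^2}+\frac{Ch}4+Ch.$$
Summing over $i$ and adding the error in (6) proves (7).

*Computation.* Each $X_i$ has $O(NMJ^4)$ atoms. After sorting them and forming prefix sums, each query about $X_i$ is a binary search. This gives the Markov chain $(\hat X_i)$, with $O(NMJ^4)$ transitions per stage, within the stated time.

Treat $y_1,\dots,y_n$ as free variables in (4). The coefficient of $y_i$ is
$$c^s_{i+1}-\sum_{j>i}\gamma_jE[\chi_i\cdots\chi_{j-1}]=c^s_{i+1}-E[\omega_i(\hat X_i)],$$
where
$$\omega_i(z)=1\{z>0\}\big(\gamma_{i+1}+E[\omega_{i+1}(\hat X_{i+1})\mid\hat X_i=z]\big)$$
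and the conditional expectation is omitted for $i=n$. One backward pass computes all these coefficients. They lie in $[-C,C]$, so substituting $y_n=d-\sum_{i<n}y_i$ gives slopes of absolute value at most $2C$. ■

**Proof of Proposition 4.** *The search region.* From (1), $\mathcal Q(\mathbf 0)\le CR_0$. The expected tardiness and the expected total idle time $\sum_{i=2}^nE[S_i]$ are each at least $\sum_{i<n}x_i-R_0$. So $\mathcal Q(\mathbf x)\ge c_0(\sum_{i<n}x_i-R_0)$, and $\mathcal B$ contains an optimal schedule.

Every point of $\mathcal B$ satisfies (5). Doubling $J$ preserves $2^J\ge nN(J)$. With our choices of $N$ and $M$, the coefficient of $\mathcal Q(\mathbf x)$ on the right of (7) is at most $\varepsilon/4$. Hence $\mathcal Q(\hat{\mathbf x})\le\mathrm{UB}$ in every round.

*The lower bound.* The points of $\mathcal B$ that lie in all half-spaces of Step 3 contain no ball of radius $\rho$. Otherwise every answer would have been valid for that ball, and Vaidya's method would have proposed a point in it. In particular, Step 3 generates at least one cut, since $2\rho\le\bar x$.

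Any $\mathbf y\in\mathcal B$ lies in a cube of side $2\rho$ inside $\mathcal B$. That cube contains a point $\mathbf y'$ with $\varphi_{\mathbf x}(\mathbf y')\ge\varphi_{\mathbf x}(\mathbf x)$ for some trial point $\mathbf x$. Thus
$$\mathcal Q(\mathbf y)\ge\varphi_{\mathbf x}(\mathbf y)\ge\varphi^*-2C\cdot2n\rho=\mathrm{LB}.$$

*Termination.* We have $\Lambda\ge1$ and $nCh\le4n^2\Lambda\mathcal Q^*2^{-J}$. Once $2^J\ge96n^2\Lambda/\varepsilon$, it follows that $nCh\le\varepsilon\mathcal Q^*/24$. Then (7) gives $\mathrm{LB}\ge\frac34\mathcal Q^*-6nCh\ge\frac12\mathcal Q^*$, and so
$$\mathrm{UB}\le(1+\varepsilon/3)(\mathrm{LB}+6nCh)\le(1+\varepsilon/3)\mathrm{LB}+8nCh\le(1+\varepsilon)\mathrm{LB}.$$
The final value of $J$ is therefore $O(\mathcal L)$.

*Effort.* One round makes $O(nNJ^2)$ queries. It computes $O(nJ)$ cuts, each in $O(n^{3/2}\varepsilon^{-1}J^{11/2})$ operations, and spends $O(n^4J)$ operations on trial points. Summing over the doubling values of $J$ gives the stated bounds.

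*Rational data.* Rescale time so that $d$ and all support points are integers. Let $a_1=0,a_2,\dots,a_n$ be the appointment times, and put $a_{n+1}=d$. The function $\mathcal Q$ is affine on every polytope obtained by confining each difference $a_j-a_i$ between consecutive integers. These polytopes have integer vertices, by total unimodularity, and the feasible region is a union of them. So some optimal schedule is integral, as in Begen and Queyranne (2011). The positive number $\mathcal Q^*$ is then an integer multiple of the reciprocal of a product of input denominators. Hence $\log\Lambda$ is polynomial in the input length.

In Step 3, use the central-cut ellipsoid method (Grötschel *et al.*, 1988, Theorem 3.2.1). It either accepts a trial point or encloses the oracle's convex set in an ellipsoid of prescribed small volume, in oracle-polynomial time and with trial points of polynomial length. Prescribing a volume below that of a ball of radius $\rho$ gives the same lower bound.

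Store every atom by its probability and its first moment. At each stage, these are sums of products of the previous stage's values with input data and $x_i$. They have a common denominator whose length grows additively over the stages. All numbers in the cut computation therefore have polynomial length. ■

**Proof of (8) and Proposition 5.** In a block with first job $i$,
$$S_{i+1}+S_{i+2}+W_{i+2}\ge|W_i+\xi_b+U_b-x_i-x_{i+1}|,$$
and $W_i$ is independent of $\xi_b+U_b$. The block therefore costs at least $\min_tE|\xi_b+U_b-t|$.

The function $y\mapsto E|U_b-1+y|$ is convex and continuously differentiable, and equals $(1+y^2)/2$ for $|y|\le1$. So the minimum is attained at $t=1+E[\xi_b]$, with value $(1+\operatorname{Var}\xi_b)/2$. The allowances $(0,\,1+E[\xi_b],\,3)$ attain this value in every block, with no delay between blocks and no tardiness. This proves (8). For uniform $\xi_b$, $\mathcal Q^*=13k/24$.

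(a) We use the standard adversary argument (Traub *et al.*, 1988). Suppose the algorithm makes $T$ queries on the uniform instance. Divide the range of every $\xi_b$ into $q=\lfloor2T/k\rfloor+1$ equal intervals. At least $kq/2$ of these intervals have no query in their interior. Move the mass of each such interval to its midpoint.

No answer changes, so the algorithm returns the same bounds. Each move reduces a variance by $1/(12q^3)$. By (8), $\mathcal Q^*$ falls by at least $k/(48q^2)$. The bounds are valid for both instances, so $k/(48q^2)\le13\varepsilon k/24$. Thus $q\ge(26\varepsilon)^{-1/2}$, which gives the claim.

(b) Put $\zeta_b=\xi_b+U_b-3/2$. For any signs $s_b$ and any $\lambda>0$, Hoeffding's lemma gives
$$E\exp\Big(\lambda\sum_bs_b\zeta_b\Big)\le\exp(5k\lambda^2/8).$$
Take a cell $I$ of probability $p>0$, and let $s_b$ be the sign of $E[\zeta_b\mid I]$. Jensen's inequality gives
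$$\sum_b\big|E[\zeta_b\mid I]\big|\le\inf_{\lambda>0}\Big\{\frac{\ln(1/p)}\lambda+\frac{5k\lambda}8\Big\}=\sqrt{\tfrac52k\ln(1/p)}.$$
The left side is the cost of the allowances $(0,3/2,3)$ at the conditional mean of $I$.

Average over the cells, using concavity of the square root and $\sum p\ln(1/p)\le\ln\nu$. The optimal Jensen bound is then at most $\sqrt{\frac52k\ln\nu}$. If it is at least $13k/48$, then $\ln\nu\ge k/35=n/105$. ■
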